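# Small Margins and Exceptional Levels in Canonical DC Programming with a Random Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stopping criteria for the Canonical DC (CDC) problem are governed by the family of problems in which the reverse-constraint set is dilated by a factor $1+\varepsilon$. Bigi, Frangioni and Zhang gave a tangent cone condition under which the error of such a criterion is linear in its tolerance. We ask how many members of the family can violate, or nearly violate, this condition, and we measure its slack by a *margin*. We allow arbitrary convex data in $\mathbb R^n$, $n\ge2$, with a compact convex constraint and the usual normalization. When the objective is uniformly distributed on a set of positive volume, the values of $\varepsilon$ with margin at most $\eta$ have expected length $O(\eta^{1/n})$. For each $\eta\le1$, some polyhedral instance attains our bound up to a factor $O(n^4)$. For almost every objective, the condition and the linear rate fail only on a set of Hausdorff dimension at most $1-1/n$. This value is attained for every $n\geq 2$.

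## 1. Introduction

We consider the Canonical DC problem

$$(CDC)\qquad \min\{\,dx \mid x\in\Omega\setminus\operatorname{int}C\,\},$$

where $\Omega,C\subseteq\mathbb R^n$, $n\ge2$, are full-dimensional closed convex sets and $dx$ is the scalar product; see [2, 13] for background and algorithms. Throughout the paper $\Omega$ is compact and

$$0\in\Omega\cap\operatorname{int}C,\qquad \Omega\not\subseteq\operatorname{int}C. \tag{1}$$

Objectives are taken in the closed Euclidean unit ball $B$. We call $d\in B$ *admissible* if it satisfies the usual normalization

$$dx>0\qquad\forall x\in\Omega\setminus\operatorname{int}C. \tag{2}$$

Algorithms for (CDC) test global optimality only up to a tolerance. Bigi, Frangioni and Zhang [1] showed that the resulting error is described by the value function $\phi$ of the problems in which $C$ is replaced by $(1+\varepsilon)C$. The error need not be linear in the tolerance, even for a regular problem. They proved that it is linear if, at some optimal solution, the tangent cone of $\Omega$ is not contained in that of $C$.

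Each dilated problem is again of type (CDC), so the condition can be examined at every *level* $\varepsilon\ge0$. At how many levels can it fail, or almost fail? At how many can the linear rate actually be lost?

Since $\phi$ is monotone, the linear rate is lost only on a Lebesgue null set. Monotonicity gives no bound below one on the dimension of this set, and it does not yield the tangent cone condition. Conditions of that kind are usually obtained from theorems of Sard type. These are available for sufficiently smooth data [12], also in quantitative form [15], and for definable data, where the exceptional levels are finitely many [3]. For a DC function without stationary points in dimension $n\in\{2,3\}$, Rataj and Zajíček [10, Proposition 3.3] proved that the critical values have zero $(n-1)/2$-dimensional measure. This extends results on distance functions [7, 8] that fail from dimension four on [7]. Generic objectives are known to give nondegeneracy in convex optimization [4]. We know of no earlier quantitative bound for arbitrary convex data in all dimensions.

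We show that for a random objective the answer is governed by the exponent $1/n$. The levels at which some optimal solution satisfies the condition with slack at most $\eta$ have expected length $O(\eta^{1/n})$. Consequently, for almost every admissible $d$, the exceptional levels form a set of Hausdorff dimension at most $1-1/n$. Neither exponent can be improved, in any dimension. The upper bound uses Macbeath regions [9], following the way Ewald, Larman and Rogers [5] used them to study directions of segments on convex surfaces. Our additional observation is that global optimality produces almost flat segments in the direction $d$, and that well separated levels produce disjoint regions.

Section 2 defines the margin and shows that some condition on the objective is needed. Section 3 contains the upper bounds, and Section 4 the instances that attain them.

## 2. Polar Formulation and Margins

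Let $C^*=\{w\mid wx\le1\ \ \forall x\in C\}$, which is compact by (1), and fix $R\ge1$ such that

$$\Omega\cup C^*\subseteq RB.$$

Let $d$ be admissible. As in [1], we write the dilated problem in the polar form

$$(P_\varepsilon)\qquad \chi(\varepsilon)=\min\{\,dx\mid x\in\Omega,\ w\in C^*,\ wx\ge1+\varepsilon\,\},$$

and we set

$$\phi(\varepsilon)=\inf\{\,dx\mid x\in\Omega,\ w\in C^*,\ wx>1+\varepsilon\,\}.$$

Both functions are defined for all real $\varepsilon$. They are nondecreasing, their finite values lie in $[-R,R]$, and

$$\chi(\varepsilon)\le\phi(\varepsilon)\le\chi(\varepsilon')\qquad\text{for }\varepsilon<\varepsilon'. \tag{3}$$

A feasible level $\varepsilon\geq0$ is *regular* if $\chi(\varepsilon)=\phi(\varepsilon)$. By [1, Proposition 3.1], a value $\gamma$ feasible for $(P_\varepsilon)$ passes the stopping test

$$\max\{\,vz\mid z\in\Omega,\ dz\le\gamma,\ v\in C^*\,\}\le1+\varepsilon+t$$

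with tolerance $t\geq0$ exactly when $\gamma\le\phi(\varepsilon+t)$. At a regular level, the error of the test is therefore measured by $\phi(\varepsilon+t)-\phi(\varepsilon)$.

If $\varepsilon\ge0$ and $(x,w)$ is optimal for $(P_\varepsilon)$, then

$$vx\le wx=1+\varepsilon\qquad\forall v\in C^*. \tag{4}$$

Indeed, if $vx>1+\varepsilon$ for some $v\in C^*$, then $(\tau x,v)$ is feasible for some $\tau\in(0,1)$, and it is better by (2).

Let $\sigma(v)=\max\{vy\mid y\in\Omega\}$. For $x\in\Omega$, consider the nonnegative convex function

$$G_x(v)=\sigma(v)-vx .$$

The *margin* of an optimal solution $(x,w)$ is $G_x(w)$. It is the amount by which the right-hand side of the convex system $y\in\Omega$, $wy\ge1+\varepsilon$ can be raised without losing feasibility, so it is a distance to infeasibility in the spirit of [11]. The hypothesis of [1, Proposition 3.4] says precisely that some optimal solution has a positive margin. We restate that result, together with part of [1, Proposition 3.6], with explicit constants. Tangent cones are denoted by $T$.

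**Proposition 2.1:** *Let $\varepsilon\ge0$ and let $(x,w)$ be optimal for $(P_\varepsilon)$ with margin $m>0$. Then $\varepsilon$ is regular, $T(\Omega,x)\not\subseteq T((1+\varepsilon)C,x)$, and*

$$\phi(\varepsilon+t)-\phi(\varepsilon)\le 2Rt/m\qquad\forall t\in[0,m).$$

**Proof:** Let $y$ maximize $w$ on $\Omega$. For $t/m<\tau\le1$ we have $w(x+\tau(y-x))>1+\varepsilon+t$. Hence $\phi(\varepsilon+t)\le dx+2Rt/m$, and the case $t=0$ gives $\phi(\varepsilon)=dx$. Moreover, $y-x\in T(\Omega,x)$ and $w(y-x)>0$, whereas $w$ is nonpositive on $T((1+\varepsilon)C,x)$. □

For $\eta\ge0$ and $0<\alpha\le1$ we shall study the sets

$$E_d(\eta)=\{\,\varepsilon\ge0\mid (P_\varepsilon)\text{ has an optimal solution with margin at most }\eta\,\},$$

$$S_d(\alpha)=\Big\{\,\varepsilon\ge0\ \Big|\ \phi(\varepsilon)<\infty,\ \ \limsup_{t\downarrow0}\frac{\phi(\varepsilon+t)-\phi(\varepsilon)}{t^\alpha}=\infty\,\Big\}.$$

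Thus $S_d(1)$ consists of the levels where the linear rate is lost. Proposition 2.1 gives

$$S_d(\alpha)\subseteq S_d(1)\subseteq E_d(0)\subseteq E_d(\eta)\subseteq[0,R^2-1]. \tag{5}$$

For $\eta>0$, let $N_d(\eta)$ be the number of intervals $[j\eta,(j+1)\eta)$, $j=0,1,\dots$, that meet $E_d(\eta)$. The Lebesgue measure $|E_d(\eta)|$ is at most $\eta N_d(\eta)$. Since $\chi$ is lower semicontinuous in $(d,\varepsilon)$, the set of pairs $(d,\varepsilon)$ with $\varepsilon\in E_d(\eta)$ is the projection of a Borel set. Hence all these quantities are well defined and Lebesgue measurable in $d$.

For an individual objective, $E_d(0)$ need not be small. The following example adapts the mechanism of the counterexamples of Whitney [14] and Ferry [7].

**Example 2.2** Let $n=5$, $d=e_1$ and $\lambda=1/360$, and write $y=(y_1,\bar y)\in\mathbb R\times\mathbb R^4$. For a binary sequence $a=(a_k)_{k\ge1}$, put

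$$\ell(a)=\sum_k a_k2^{-k},\qquad \xi_i(a)=\sum_{k\equiv i\ (\mathrm{mod}\ 3)}a_k2^{-k/2}\quad(i=1,2,3).$$

Then $|\xi(a)|<3$. If $a$ and $a'$ first differ at $k$, we have $|\xi(a)-\xi(a')|\ge0.45\cdot2^{-k/2}$ and $|\ell(a)-\ell(a')|\le2^{1-k}$. The unit vectors $\nu_a=\big(\xi(a)/3,\sqrt{1-|\xi(a)|^2/9}\big)$ therefore satisfy

$$\nu_a\nu_{a'}\le1-|\xi(a)-\xi(a')|^2/18\le1-2\lambda|\ell(a)-\ell(a')|.$$

Let $w_a=(1+\lambda\ell(a))(0,\nu_a)$, $C=\{y\mid w_ay\le1\ \forall a\}$, and

$$\Omega=\{\,y\mid |\bar y|\le y_1\le2,\ \ \nu_a\bar y+2\lambda|1+\ell(a)-y_1|\le1\ \ \forall a\,\}.$$

The set $\Omega$ contains $0$, a neighbourhood of $e_1$, and the points $x_a=(1+\ell(a),\nu_a)$. Conditions (1) and (2) hold, and the feasible levels form the interval $[0,\lambda]$.

Given such a level $\varepsilon$, choose $a'$ with $\lambda\ell(a')=\varepsilon$. Since $(x_{a'},w_{a'})$ is feasible, any optimal $(y,w)$ has $y_1\le1+\ell(a')$. If $\ell(a)>\ell(a')$, it follows that

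$$w_ay\le1+\lambda\ell(a)-2\lambda(\ell(a)-\ell(a'))<1+\varepsilon .$$

Now $C^*$ is the convex hull of $0$ and the compact set of the $w_a$. By (4), $w$ is thus a convex combination of vectors $w_a$ with $\ell(a)\le\ell(a')$, and each of these has $\sigma(w_a)\le1+\varepsilon$. So every optimal solution at every feasible level has margin zero.

## 3. Levels with a Small Margin

Fix $0<\eta\le1$ and a length $\mu>0$. We call an optimal solution $(x,w)$ *flat* if

$$G_x(w-sd)\le2\eta\qquad\forall s\in[0,2\mu].$$

In this case $\sigma$ is almost affine on a segment parallel to $d$. The first step shows that a solution with a small margin is flat unless $\chi$ increases steeply just below its level.

**Proposition 3.1:** *Let $\varepsilon_1,\dots,\varepsilon_N\ge0$ have mutual distances at least $\eta$, and let $(x_i,w_i)$ be optimal for $(P_{\varepsilon_i})$ with margin at most $\eta$. Then all but at most $4R\mu/\eta$ of these solutions are flat.*

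**Proof:** Put $\delta=\eta/(2\mu)$. The increments $\chi(\varepsilon_i)-\chi(\varepsilon_i-\eta)$ add up to at most $2R$, so at most $2R/\delta=4R\mu/\eta$ of them exceed $\delta$. Consider any other index, and drop it from the notation.

Let $y\in\Omega$, $s\in[0,2\mu]$ and $D=d(x-y)$. We must prove that $w(y-x)+sD\le2\eta$. If $D\le\delta$, each of the two terms is at most $\eta$.

If $D>\delta$, take $\tau\in(\delta/D,1]$ and $y_\tau=x+\tau(y-x)$. Then

$$dy_\tau<\chi(\varepsilon)-\delta\le\chi(\varepsilon-\eta),$$

so $(y_\tau,w)$ is not feasible for $(P_{\varepsilon-\eta})$. By (4), this means that $\tau w(y-x)<-\eta$. Letting $\tau\downarrow\delta/D$, we get $w(y-x)\le-2\mu D\le-sD$. □

To count flat solutions, consider the second difference

$$\Delta(v,u)=\sigma(v+u)+\sigma(v-u)-2\sigma(v).$$

As a function of $u$, it is convex, even and zero at the origin. It does not change if $\sigma$ is replaced by $G_y$. Hence, for every $y\in\Omega$,

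$$G_y(v\pm u)\le2G_y(v)+\Delta(v,u),\qquad \Delta(v,u)\le G_y(v+u)+G_y(v-u). \tag{6}$$

The set

$$M(v)=\{\,u\mid |u|\le1/(4R),\ \ \Delta(v,u)\le\eta\,\}$$

is a symmetric compact convex neighbourhood of $0$. It is a functional version of a Macbeath region, and the next lemma is the corresponding form of the classical overlap property [5].

**Lemma 3.2:** *Let $v'\in v+\frac12M(v)$. Then*

*(i) $G_y(v')\le2G_y(v)+\eta$ and $G_y(v)\le2G_y(v')+\eta$ for all $y\in\Omega$;*

*(ii) $\frac14M(v)\subseteq M(v')\subseteq5M(v)$.*

**Proof:** Write $v'=v+u/2$ with $u\in M(v)$. The first inequality in (i) follows from (6). Since $v=\frac23v'+\frac13(v-u)$, convexity and (6) give $3G_y(v)\le2G_y(v')+2G_y(v)+\eta$, which is the second.

Let $e\in M(v)$, and choose $y\in\Omega$ with $G_y(v)=0$. The identity $v'\pm e/2=\frac12(v+u)+\frac12(v\pm e)$ and (6) give $G_y(v'\pm e/2)\le\eta$. Hence $\Delta(v',e/2)\le2\eta$, and $e/4\in M(v')$.

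Now let $e\in M(v')$, and choose $y\in\Omega$ with $G_y(v')=0$. Then $G_y(v'\pm e)\le\eta$. Moreover $G_y(v)\le\eta$ by (i), so $G_y(v-u)\le3\eta$. From

$$v\pm\tfrac23e=\tfrac23(v'\pm e)+\tfrac13(v-u)$$

we get $G_y(v\pm\frac23e)\le\frac53\eta$. Hence $\Delta(v,\frac23e)\le\frac{10}3\eta$, and $e/5\in M(v)$. □

The homogeneity of $\sigma$ makes $M(v)$ long in the direction $v$. This saves one power of $\rho$ in the following estimate.

**Lemma 3.3:** *If $|v|\ge1/(4R)$ and $\rho>0$, then*

$$\operatorname{vol}\{\,d\in B\mid\rho d\in M(v)\,\}\le2^{n+2}R\,\rho^{1-n}\operatorname{vol}M(v).$$

**Proof:** The left-hand side equals $\rho^{-n}\operatorname{vol}P$, where $P=M(v)\cap\rho B$. The vector $e=v/(4R|v|)$ satisfies $\Delta(v,e)=0$, so $M(v)\supseteq\frac12P+\frac12[-e,e]$. The segment $\frac12[-e,e]$ contains at least $1/(4R\rho)$ points at mutual distances at least $\rho$. The translates of $\frac12P$ by these points have disjoint interiors. Therefore $\operatorname{vol}M(v)\ge2^{-n}\operatorname{vol}P/(4R\rho)$. □

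We can now prove the main estimate. The set $A$ in its statement may be, for instance, a small ball of radius $r$ around a given objective.

**Theorem 3.4:** *Let $d$ be uniformly distributed on a measurable set $A\subseteq B$ of admissible objectives, with $\operatorname{vol}A=r^n\operatorname{vol}B$ and $r>0$. Then, for $0<\eta\le1$,*

$$\mathbb E\,|E_d(\eta)|\ \le\ \eta\,\mathbb E\,N_d(\eta)\ \le\ \frac{10^5R^4}{r}\,\eta^{1/n}.$$

**Proof:** Put $\rho=40R\eta^{1/n}/r$ and $\mu=16\rho$. If $\mu>1/(2R)$, then (5) gives $\eta N_d(\eta)\le R^2\le1280R^4\eta^{1/n}/r$. So we may assume that $\mu\le1/(2R)$.

Fix $d\in A$. Keeping one residue class modulo $27$ of the intervals counted by $N_d(\eta)$, we find at least $N_d(\eta)/27$ levels $\varepsilon_i\in E_d(\eta)$ with mutual distances greater than $26\eta$. Choose optimal solutions $(x_i,w_i)$ with margin at most $\eta$. For each flat one, set

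$$v_i=w_i-\mu d,\qquad U_i=v_i+\tfrac12M(v_i).$$

Flatness and (6) give

$$G_{x_i}(v_i)\le2\eta,\qquad\Delta(v_i,\mu d)\le4\eta. \tag{7}$$

We claim that the sets $U_i$ are disjoint. Suppose that $v\in U_i\cap U_j$ and $\varepsilon_i<\varepsilon_j$. Lemma 3.2(i) gives first $G_{x_i}(v)\le5\eta$ and then $G_{x_i}(v_j)\le11\eta$. Since $w_j=v_j+\mu d$, (6) and (7) yield $G_{x_i}(w_j)\le26\eta$. On the other hand, (4) gives

$$G_{x_i}(w_j)\ge w_jx_j-w_jx_i\ge\varepsilon_j-\varepsilon_i>26\eta,$$

a contradiction.

Since $w_ix_i\ge1$, we have $1/R\le|w_i|\le R$. Every point of $U_i$ is within $5/(8R)$ of $w_i$, so $U_i$ lies in the set

$$V=\{\,v\mid 1/(4R)\le|v|\le2R\,\}.$$

By (7), $\mu d/4\in M(v_i)$. Lemma 3.2(ii) then shows that every $v\in U_i$ satisfies

$$\rho d\in M(v),\qquad \operatorname{vol}M(v)\le10^n\operatorname{vol}U_i .$$

Consequently the number of flat solutions is at most

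$$F(d)=10^n\int_V\frac{\mathbf 1\{\rho d\in M(v)\}}{\operatorname{vol}M(v)}\,\mathrm dv,$$

because each $U_i$ contributes at least one.

The sets $M(v)$ do not depend on $d$, and the map $v\mapsto M(v)$ has a closed graph. Tonelli's theorem and Lemma 3.3 give

$$\mathbb E\,F(d)\le10^n(2R)^nr^{-n}\,2^{n+2}R\,\rho^{1-n}=160R^2\eta^{1/n-1}/r .$$

By Proposition 3.1, at most $4R\mu/\eta=2560R^2\eta^{1/n-1}/r$ of the chosen solutions are not flat. Therefore $\mathbb E\,N_d(\eta)\le27\cdot2720\,R^2\eta^{1/n-1}/r$, which proves the theorem. □

Suppose, for example, that the level is also drawn uniformly from $[0,\bar\varepsilon]$, independently of $d$, and let $0<\vartheta<1$. Outside an event of probability at most $\vartheta$, every optimal solution has margin greater than $\min\{1,\vartheta r\bar\varepsilon/(10^5R^4)\}^n$. Proposition 2.1 then applies with constants that are known in advance.

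Letting $\eta$ tend to zero, we obtain a bound on the exceptional levels. We write $\mathcal H^s$ for Hausdorff measure and $\dim_H$ for Hausdorff dimension.

**Corollary 3.5:** *For almost every admissible $d$ we have $\mathcal H^{1-1/n}(E_d(0))<\infty$. For such $d$, the tangent cone condition holds at all optimal solutions of $(P_\varepsilon)$, except for a set of levels of dimension at most $1-1/n$. Moreover,*

$$\dim_HS_d(\alpha)\le\min\{\alpha,\,1-1/n\}\qquad\forall\alpha\in(0,1].$$

**Proof:** We have $\mathcal H^{1-1/n}(E_d(0))\le\liminf_{k\to\infty}k^{1/n-1}N_d(1/k)$. By Theorem 3.4 and Fatou's lemma, the right-hand side is finite for almost every admissible $d$. In view of Proposition 2.1 and (5), only the bound by $\alpha$ remains to be proved.

Consider the Stieltjes measure of $\phi$ on the interval of levels where $\phi$ is finite. It is a finite measure, and its upper $\alpha$-density is infinite at every point of $S_d(\alpha)$. For a finite measure, the points of infinite upper $\alpha$-density form an $\mathcal H^\alpha$-null set [6, Proposition 4.9]. □

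## 4. Sharpness of the Bounds

To match the results of Section 3, an instance must behave badly for many objectives at once. Our instances do so on the open set

$$A_0=\{\,d\mid |d|<1,\ \ d_1>1/(2n),\ \ d_n>0\,\}.$$

This set contains a quarter of an open ball of radius $1-1/(2n)$, so $\operatorname{vol}A_0\ge\frac18\operatorname{vol}B$. In the notation of Theorem 3.4, it has $r\ge1/3$.

Put $q=n-1$ and $\ell(z)=z_1+\dots+z_q$. We start from the following data:

- a compact set $Z$ contained in a box $\prod_{i=1}^q[0,c_i]$, with $0\in Z$ and $\ell\le1$ on $Z$;
- a convex $C^1$ function $f$ on the box, with $f(0)=0$ and all partial derivatives in $[0,1]$;
- a function $h:Z\to\mathbb R$ with $h(0)=0$.

Let $b(z,z')=f(z')-f(z)-\nabla f(z)(z'-z)$. The next result places $Z$ on the boundary of $\Omega$, in such a way that its points become optimal in the same order for all $d\in A_0$.

**Proposition 4.1:** *Let $L\ge1$, $p\ge1$ and $0<K\le1$. Suppose that, for all $z,z'\in Z$,*

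*(a) $\|z-z'\|_1\le L\,|\ell(z)-\ell(z')|$;*

*(b) $b(z,z')\ge K\,|\ell(z)-\ell(z')|^p$;*

*(c) $0<h(z)-h(z')\le(\ell(z)-\ell(z'))^p$ whenever $\ell(z)>\ell(z')$.*

*Put $\lambda=K/\big(32n^2L(16n)^p\big)$ and $\varepsilon_z=\lambda h(z)$. Then there exist sets $\Omega$ and $C$ that satisfy the standing assumptions with $R=2$ and are polyhedra if $Z$ is finite, such that every $d\in A_0$ is admissible and the following hold:*

*(i) if $z'\in Z$ and $0\le\varepsilon\le\varepsilon_{z'}$, then $(P_\varepsilon)$ is feasible and all its optimal solutions have margin at most $2(\varepsilon_{z'}-\varepsilon)$;*

*(ii) if $z,z'\in Z$ and $\ell(z)>\ell(z')$, then*

$$\frac{\ell(z)-\ell(z')}{4n}\le\chi(\varepsilon_z)-\chi(\varepsilon_{z'})\le2\,(\ell(z)-\ell(z')).$$

**Proof:** Put $\tau=1/(8nL)$ and $\kappa=\tau/n$. Let $g_1=e_1$, and $g_i=e_1+\tau e_i$ for $2\le i\le q$. For $z\in Z$, set

$$x_z=\sum_{i=1}^qz_ig_i+(1-\kappa f(z))\,e_n ,$$

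and define $\nu_z\in\mathbb R^n$ by $\nu_zg_i=\kappa\,\partial_if(z)$ and $\nu_ze_n=1$. Then

$$\nu_zx_{z'}=\theta_z-\kappa\,b(z,z'),\qquad\text{where }\ \theta_z=1+\kappa(\nabla f(z)z-f(z))\in[1,2].$$

Let $w_z=(1+\varepsilon_z)\nu_z/\theta_z$, so that

$$w_zx_z=1+\varepsilon_z,\qquad w_zx_{z'}\le1+\varepsilon_z-\tfrac\kappa2\,b(z,z'). \tag{8}$$

Finally, define

$$\Omega=\operatorname{conv}\big(\{0,g_1,\dots,g_q\}\cup\{x_z\mid z\in Z\}\big),\qquad C=\{\,x\mid w_zx\le1\ \ \forall z\in Z\,\}.$$

By (a) and (c), $h$ is continuous with values in $[0,1]$. Thus $\Omega$ is compact, and $C^*$ is the convex hull of $0$ and the $w_z$. We have $|g_i|^2\le2$, $|x_z|^2\le3$, $|\nu_z|^2\le1+q\kappa^2/\tau^2\le2$ and $\varepsilon_z\le1/4$, so we may take $R=2$. Since $x_0=e_n$ and $w_0x_0=1$, the set $\Omega$ is full-dimensional and (1) holds.

Let $d\in A_0$. Since $|dg_i-d_1|\le\tau$, the objective is positive at every nonzero generator of $\Omega$, and so it is admissible. Moreover, $d(x_z-x_{z'})$ differs from $d_1(\ell(z)-\ell(z'))$ by at most

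$$(\tau+\kappa)\|z-z'\|_1\le|\ell(z)-\ell(z')|/(4n).$$

Hence, whenever $\ell(z)\ge\ell(z')$,

$$\frac{\ell(z)-\ell(z')}{4n}\le d(x_z-x_{z'})\le2\,(\ell(z)-\ell(z')). \tag{9}$$

We claim that

$$w_zy+\frac{\kappa K}2\Big|\frac{d(x_z-y)}4\Big|^p\le1+\varepsilon_z\qquad\forall y\in\Omega,\ z\in Z. \tag{10}$$

The left-hand side is convex in $y$, so it suffices to check the generators of $\Omega$. For $y=x_{z'}$, use (8), (b) and (9). For $y\in\{0,g_1,\dots,g_q\}$, the left-hand side is at most $2\kappa+\kappa/2\le1$. This proves (10). In particular, $\sigma(w_z)=1+\varepsilon_z$.

Since $\frac{\kappa K}2(16n)^{-p}=2\lambda$, combining (9), (10) and (c) gives

$$w_zy\le1+2\varepsilon_{z'}-\varepsilon_z\qquad\text{if } y\in\Omega,\ \ dy\le dx_{z'},\ \ \ell(z)>\ell(z'). \tag{11}$$

To prove (i), note that $(x_{z'},w_{z'})$ is feasible for $(P_\varepsilon)$. Thus any optimal $(y,w)$ has $dy\le dx_{z'}$. By (4), $w$ is a convex combination of vectors $w_z$ with $w_zy=1+\varepsilon$. Each such $z$ satisfies $\varepsilon_z\le2\varepsilon_{z'}-\varepsilon$: this follows from (11) if $\ell(z)>\ell(z')$, and from $\varepsilon_z\le\varepsilon_{z'}$ otherwise. Hence $\sigma(w)\le1+2\varepsilon_{z'}-\varepsilon$, which gives (i).

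To prove (ii), let $y\in\Omega$ and $dy<dx_{z'}$. Then $w_zy<1+\varepsilon_{z'}$ for every $z$: use (11) if $\ell(z)>\ell(z')$, and (10) if $z=z'$ or $\ell(z)<\ell(z')$. Therefore $\chi(\varepsilon_{z'})=dx_{z'}$ for every $z'\in Z$, and (ii) reduces to (9). □

Taking a finite grid for $Z$ shows that Theorem 3.4 has the right order in $\eta$.

**Theorem 4.2:** *For every $n\ge2$ and $0<\eta\le1$ there exist polyhedra $\Omega$ and $C$, satisfying the standing assumptions with $R=2$, such that every $d\in A_0$ is admissible and*

$$|E_d(\eta)|\ge10^{-5}\,n^{-4}\,\eta^{1/n}.$$

*In fact, on a set of levels of at least this length, all optimal solutions have margin at most $\eta$.*

**Proof:** Let $J=\lfloor\eta^{-1/n}\rfloor+1$, so that $J\ge2$ and $\eta^{-1/n}\le J\le2\eta^{-1/n}$. Put $\beta=(1+1/n)J$ and $\delta_i=\beta^{-i}$. In the box $\prod_i[0,J\delta_i]$, take

$$Z=\prod_{i=1}^q\{0,\delta_i,\dots,(J-1)\delta_i\},\qquad f(z)=\sum_{i=1}^q\frac{z_i^2}{2J\delta_i},\qquad h=\ell .$$

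For $k\ge0$ we have

$$\sum_{i>k}(J-1)\delta_i\le\frac{J-1}{\beta-1}\,\delta_k\le\frac n{n+1}\,\delta_k .$$

In particular $\ell\le1$ on $Z$. Suppose that $z$ and $z'$ first differ in coordinate $k$, and put $D=|z_k-z'_k|\ge\delta_k$. Then

$$\frac D{n+1}\le|\ell(z)-\ell(z')|\le\|z-z'\|_1\le2D,\qquad b(z,z')\ge\frac{D^2}{2J\delta_k}\ge\frac D{2J}.$$

So Proposition 4.1 applies with $L=3n$, $p=1$ and $K=1/(4J)$. These values give $\lambda=1/(6144\,n^4J)$.

Since $(J-1)\delta_i\le\delta_{i-1}-\delta_i$, we also have $\sum_{k<i\le q}(J-1)\delta_i\le\delta_k-\delta_q$. Thus the values of $\ell$ at distinct points of $Z$ differ by at least $\delta_q$. The intervals $(\varepsilon_z-\lambda\delta_q,\varepsilon_z]$, $z\in Z\setminus\{0\}$, are therefore disjoint and consist of nonnegative levels. By Proposition 4.1(i), all margins at these levels are at most $2\lambda\delta_q\le J^{-n}\le\eta$. The total length of the intervals is

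$$(J^q-1)\lambda\beta^{-q}\ge\frac\lambda2\Big(1+\frac1n\Big)^{-q}\ge\frac\lambda6\ge\frac{\eta^{1/n}}{73728\,n^4}.\qquad\square$$

When $C$ is a polyhedron, every regular level has a linear rate [1, Corollary 3.9]. Theorem 4.2 shows that polyhedral data nevertheless realize the worst order for the margins. For example, margins of at most $2^{-n}$ can occur on a set of levels of length at least a constant times $n^{-4}$.

Repeating the grid construction at infinitely many scales gives a single instance in which the true error, and not only its estimate, is as bad as Corollary 3.5 permits.

**Theorem 4.3:** *For every $n\ge2$ and $0<\alpha\le1$ there exist $\Omega$ and $C$, satisfying the standing assumptions with $R=2$, such that every $d\in A_0$ is admissible and the regular levels in $S_d(\alpha)$ form a set of Hausdorff dimension at least $\min\{\alpha,1-1/n\}$.*

**Proof:** Define $p$ by $1/p=\min\{\alpha,1-1/n\}$, so that $p\ge1+1/q$. Put $Q=5n^2$ and

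$$\delta_k=\frac1{Q^kk!},\qquad\omega_k=c\,k\,\delta_k^{1/q},\qquad\rho_k=\frac{(\delta_k/4)^p}k\qquad(k\ge1),$$

where $c\in(0,1]$ is so small that $\sum_kk\omega_k\le1$. We have

$$\frac{(k+1)\rho_{k+1}}{\rho_k}\le\frac{(k+1)\delta_{k+1}}{\delta_k}=\frac1Q,\qquad\frac{(k+q)\,\omega_{k+q}}{\omega_k}\le\frac{(k+q)^2}{Qk^2}\le\frac15 .$$

Summing geometric series, we obtain $\sum_kk\delta_k\le1$ and

$$\sum_{l>k}l\delta_l\le\frac{\delta_k}4,\qquad\sum_{l>k}l\rho_l\le\frac{\rho_k}4,\qquad\sum_{l>k,\ l\equiv k}l\omega_l\le\frac{\omega_k}4, \tag{12}$$

where congruences are taken modulo $q$.

For each sequence of digits $a_k\in\{0,\dots,k-1\}$, define

$$z_i=\sum_{k\equiv i}a_k\delta_k,\qquad s_i(z_i)=\sum_{k\equiv i}a_k\omega_k\quad(1\le i\le q),\qquad h(z)=\sum_ka_k\rho_k .$$

Let $Z\subseteq[0,1]^q$ be the compact set of the resulting points $z$, and let $Z_i$ be its $i$th projection. By (12), both $z_i$ and $s_i$ are strictly increasing in the lexicographic order of the digits that they involve. Hence $h$ is well defined, and $s_i$ is a well defined continuous increasing function on $Z_i$. Extend $s_i$ linearly across the gaps of $Z_i$, and by a constant to the right of $Z_i$. Then put

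$$f(z)=\sum_{i=1}^q\int_0^{z_i}s_i(\zeta)\,\mathrm d\zeta .$$

This function is convex and $C^1$, with partial derivatives in $[0,1]$.

We check the hypotheses of Proposition 4.1. Suppose that the digits of $z$ and $z'$ first differ at $k$, with $j=a_k-a'_k\ge1$. By (12),

$$\tfrac34j\delta_k\le\ell(z)-\ell(z')\le\|z-z'\|_1\le\tfrac54j\delta_k,\qquad\tfrac34j\rho_k\le h(z)-h(z')\le\tfrac54j\rho_k . \tag{13}$$

This gives (a) with $L=2$. It also gives (c), because $\frac54j\rho_k\le\frac54(j\delta_k/4)^p\le(\frac34j\delta_k)^p$.

For (b), let $i\equiv k$. Between $z'_i$ and $z_i$ there are $j$ gaps of $Z_i$ that separate consecutive values of the $k$th digit. By (12), each has length at least $\frac34\delta_k$, and across each of them $s_i$ increases linearly by at least $\frac34\omega_k$. Therefore

$$b(z',z)\ge\int_{z'_i}^{z_i}\big(s_i(\zeta)-s_i(z'_i)\big)\,\mathrm d\zeta\ge\frac{9}{32}\,j\delta_k\omega_k\ge\frac14\,j\delta_k\omega_k .$$

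The same bound holds for $b(z,z')$, with integrand $s_i(z_i)-s_i(\zeta)$. On the other hand,

$$(\ell(z)-\ell(z'))^p\le(\ell(z)-\ell(z'))^{1+1/q}\le2j\delta_k\,(2k\delta_k)^{1/q}\le\frac4c\,j\delta_k\omega_k .$$

So (b) holds with $K=c/16$.

Take the instance given by Proposition 4.1, and let $d\in A_0$. All but countably many $z\in Z$ have $a_k<k-1$ for infinitely many $k$. Fix such a point $z$. Raising one of these digits by one increases $\ell$ by $\delta_k$ and the level by $t_k=\lambda\rho_k$. By (3) and Proposition 4.1(ii),

$$\chi(\varepsilon_z)\le\phi(\varepsilon_z)\le\chi(\varepsilon_z+t_k)\le\chi(\varepsilon_z)+2\delta_k ,$$

so $\varepsilon_z$ is regular. Along the same indices $k$, it follows that

$$\frac{\phi(\varepsilon_z+t_k)-\phi(\varepsilon_z)}{t_k^{1/p}}\ge\frac{\delta_k}{4n\,t_k^{1/p}}=\frac1n\Big(\frac k\lambda\Big)^{1/p}\longrightarrow\infty .$$

Thus $\varepsilon_z\in S_d(1/p)\subseteq S_d(\alpha)$.

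It remains to show that $\dim_Hh(Z)\ge1/p$. Choose the digits independently and uniformly, and consider the distribution of $h$. By (13), an interval with length in $[\rho_{k+1}/2,\rho_k/2)$ is compatible with at most one choice of the first $k$ digits. Its probability is therefore at most $1/k!$. Now

$$\frac{\log k!}{\log(1/\rho_{k+1})}\longrightarrow\frac1p .$$

So, for each $s<1/p$, every sufficiently short interval $I$ has probability at most $|I|^s$. The mass distribution principle [6, Section 4.1] gives $\dim_Hh(Z)\ge s$, which completes the proof. □

By Corollary 3.5, the dimension in Theorem 4.3 equals $\min\{\alpha,1-1/n\}$ for almost every $d\in A_0$. The case $\alpha=1$ shows that $1-1/n$ is the exact bound both for the failure of the tangent cone condition and for the loss of the linear rate, even among regular levels.

## 4. Conclusions

For a compact convex constraint and a random admissible objective, the tangent cone condition of [1] holds at most levels in a precise sense. Margins of at most $\eta$ occupy an expected length $O(\eta^{1/n})$, and the exceptional levels almost surely have dimension at most $1-1/n$. No smoothness or definability is needed, and both exponents are sharp. These statements concern the family of levels as a whole, and they do not certify a prescribed level such as $\varepsilon=0$.

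Two questions remain open. In our lower bounds the set $C$ is built together with $\Omega$, and we do not know the exponent when $C$ is required to be a Euclidean ball. We also do not know whether the measure $\mathcal H^{1-1/n}(E_d(0))$ can be positive for a set of objectives of positive volume.
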